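# On the Number of Bits Needed for Linear Regression with Distributed Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the communication cost of Gaussian linear regression when $d$ features are divided among $K$ machines and a further machine holds the labels. The covariance is unknown and well conditioned, and the machines may interact for any number of rounds. With $n$ samples and $B$ broadcast bits, the minimax squared error over coefficient vectors of norm at most $r\le1$ is of order $\min\{r^2,\ d/n+d(1+Kr^2)/B\}$. Near a given instance with coefficient blocks $\beta_1,\dots,\beta_K$, the optimal error is of order $d/n+d(1+\sum_j\|\beta_j\|)^2/B$. One quantized descent algorithm attains this error without knowing the block norms. We also find the optimal rates when the machines communicate through a server. The upper and lower bounds match up to constant factors.

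## I. Introduction

In many learning problems, different parties record different attributes of the same individuals. Examples include sensors that measure different quantities and institutions that share a population of customers. This arrangement is known as feature-distributed, or vertical federated, learning. No machine can evaluate the prediction error on even one sample without hearing from the others.

When the samples are distributed instead, the tradeoff between bits and statistical accuracy has been studied in depth, including for interactive protocols [1]–[3]. For distributed features, efficient regression methods have been built from coordinate descent [4], greedy selection [5] and coresets [6]. Lower bounds on the number of rounds are known for restricted classes of optimization methods [7].

The closest statistical results concern correlations. Hadar, Liu, Polyanskiy and Shayevitz [8] proved that two parties who exchange $B$ bits can estimate a scalar correlation with squared error of order $1/B$, and no better. Two-party vector versions appear in [9], [10], and covariance matrix estimation is treated in [11]. Auddy, Cai and Chakraborty [12] recently studied vertical regression under differential privacy, for non-interactive and two-message protocols. They also identify unknown cross-covariances as a source of difficulty.

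To our knowledge, the number of bits needed for regression with many interacting machines has remained undetermined. Must every machine communicate about every sample, or can a few bits per sample serve the whole network? Merging the machines into two groups cannot answer this question, since the merged problem admits error $O(d/n+d/B)$ for every $K$.

We show that the answer is governed by
$$\Gamma=1+\sum_{j=1}^K\|\beta_j\|,$$
where $\beta_j$ contains the coefficients of machine $j$. On a broadcast channel and for large $n$, order $\Gamma^2$ bits per sample are necessary and sufficient to match the accuracy of pooled data. This cost ranges from a constant to order $K$. For the upper bound, randomly selected machines send quantized partial predictions. For the lower bound, we control the sensitivity of an estimator by log-determinants of conditional covariance matrices. Concavity of the log-determinant then gives the dependence on the number of machines.

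Section II defines the model and Section III describes the algorithm. Section IV bounds its error, and Section V proves the matching lower bounds. Section VI gives examples, and Section VII concludes.

## II. Problem Formulation

Let $Z=(Y,X)\sim\mathcal N(0,C)$, with $Y\in\mathbb R$ and $X\in\mathbb R^d$. Split $Z$ into blocks $Z_0=Y$ and $Z_j=X_j\in\mathbb R^{d_j}$ for $1\le j\le K$, where $d_j\ge1$ and $\sum_{j\ge1} d_j=d$. Machine $j$ holds block $j$ of $n$ independent copies of $Z$. For a fixed $\kappa\ge4$, the unknown covariance belongs to
$$\mathcal C=\{C:\ \kappa^{-1}I\preceq C\preceq\kappa I\}.$$

Write $\Sigma=\mathbb E XX^\top$, $\beta=\Sigma^{-1}\mathbb E XY$ and $\gamma=(-1,\beta)$. The normal equations are
$$(C\gamma)_X=0,\tag{1}$$
where the subscript selects the feature coordinates. Since $\gamma^\top C\gamma\le\mathbb EY^2\le\kappa$, we have $\|\gamma\|\le\kappa$.

A protocol uses a shared random seed and transmits at most $B\ge1$ bits. We consider two networks.

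* **Broadcast.** Every bit is heard by all machines. The seed and the previous bits determine who speaks next. The transmitted bit may also depend on the speaker's data.
* **Star.** A server without data has a private link to each machine. From the seed and all previous bits, it chooses the next link, the direction of transmission, and any bit that it sends. A machine sees only its data, the seed and the history of its own link. Bits in both directions are counted.

A star protocol can be simulated on the broadcast channel at no extra cost.

At the end, machine $j\ge1$ outputs $\hat\beta_j$ using everything it has seen, including its own data. The risk is
$$R(C)=\mathbb E_C\|\hat\beta-\beta\|^2,$$
which is within a factor $\kappa$ of the excess prediction error. Our bounds are stated in terms of
$$\Psi(C)=\frac dn+\frac{d\,\Gamma(C)^2+D}{B},\qquad 
D=\begin{cases}0&\text{for broadcast},\\ \big(\sum_{j=1}^K\sqrt{d_j}\big)^2&\text{for the star}.\end{cases}\tag{2}$$
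By the Cauchy–Schwarz inequality, $D\le dK$.

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and information is measured in nats. All constants, including those hidden by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\kappa$.

## III. Quantized Descent with Randomly Selected Machines

The gradient of the squared loss at a sample is proportional to the residual times the feature vector. It is therefore enough to give the machines an unbiased estimate of the residual. We form this estimate from a random subset of the machines, favoring those whose current coefficients are large.

The algorithm combines several known techniques. Quantized broadcasts from randomly selected machines, analyzed as a perturbed contraction, appear in [13]. Unbiased rounding with variable-length codes is used in [14], sampling by magnitude in [15], and growing batches in [16].

Let $Q(x)$ round $x$ to one of its neighboring integers, using fresh randomness, so that $\mathbb EQ(x)=x$. Then $\mathbb EQ(x)^2\le x^2+1$. An integer $q$ is sent in signed unary, using at most $|q|+2$ bits. Let $P$ denote projection onto the ball of radius $\kappa$. For large constants $c_1,c_2$, set
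$$\theta=\Big(1-\frac1{2\kappa^2}\Big)^{1/2},\qquad T=\Big\lfloor\frac1{c_2}\min\Big\{\frac nd,\frac B{dK}\Big\}\Big\rfloor,\qquad a_t=\frac12\Big(\frac1T+(1-\theta)\theta^{T-t}\Big).$$
Epoch $t\in\{1,\dots,T\}$ receives a fraction $a_t$ of the resources, and $\sum_ta_t\le1$.

**Algorithm: Quantized Descent with Randomly Selected Machines**

Set $w_0=-1$ and $w_j=0$ for $j\ge1$. For $t=1,\dots,T$:

1. Each machine $j\ge1$ reports $\omega_j=(1+\lfloor K\|w_j\|\rfloor)/K$. With $\omega_0=1$, define
$$W=\sum_{j=0}^K\omega_j,\qquad \nu^2=\sum_{j=0}^K\omega_j^2,\qquad M=W^2/\nu^2.$$
2. Take $N=\lceil a_t\min\{n/2,\ B/(c_1M)\}\rceil$ unused samples. For broadcast, set $N_j=N$. For the star, set $N_j=\min\{N,\lceil a_tB\sqrt{d_j/D}/c_1\rceil\}$.
3. For each sample, use the seed to select each machine $j\ge0$ independently with probability $p_j=\min\{1,\omega_jW/\nu^2\}$. A selected machine sends $q_j=Q(\langle w_j,Z_j\rangle/\omega_j)$.
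4. Estimate the residual of that sample by
$$\rho=\nu\,Q\Big(\frac1\nu\sum_{j\text{ selected}}\frac{\omega_jq_j}{p_j}\Big).$$
5. Each machine $j\ge1$ computes the average $g_j$ of $\rho X_j$ over the first $N_j$ samples, and sets $w_j\leftarrow P(w_j-g_j/\kappa)$.

Machine $j$ outputs $\hat\beta_j=w_j$.

On the broadcast channel, every machine computes $W$, $\nu$ and $\rho$ for itself. On the star, the server sends the integers $KW$ and $K^2\nu^2$ to all machines. It sends the integer $\rho/\nu$ to machine $j\ge1$ for the first $N_j$ samples.

Transmission stops if the budget $B$ is exhausted. A machine that has not completed its updates then outputs zero. At most $n/2+T\le n$ samples are used.

## IV. Convergence Analysis

**Theorem 1.** *On either network, for all $n,B\ge1$ and $C\in\mathcal C$, the algorithm satisfies*
$$R(C)\lesssim\Psi(C)+\|\beta\|^2e^{-cB/(dK)},$$
*where $c>0$ is a constant. In particular, $R(C)\lesssim\Psi(C)$ once $B$ exceeds a sufficiently large constant multiple of $dK\log(2K)$.*

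*Proof:* If $T=0$, the output is zero and either $n<c_2d$ or $B<c_2dK$, so the bound holds. Assume that $T\ge1$. We first analyze the run without stopping it at $B$ bits.

**Moments.** Condition on the history before an epoch, and let $e=w_X-\beta$. We have $\|w_j\|\le\omega_j\le\|w_j\|+1/K$. Therefore
$$\nu^2\lesssim1+\|e\|^2,\qquad W^2\lesssim\Gamma^2+K\|e\|^2,\qquad 1\le M\le K+1.\tag{3}$$
The selection probabilities satisfy
$$\sum_jp_j\le M,\qquad \sum_j\frac{\omega_j^2}{p_j}\le\sum_j\Big(\omega_j^2+\frac{\omega_j\nu^2}W\Big)=2\nu^2.\tag{4}$$
Given a sample $Z$, the selections and the machines' roundings are independent. Hence $\mathbb E[\rho\mid Z]=\langle w,Z\rangle$ and
$$\mathbb E[\rho^2\mid Z]\le\langle w,Z\rangle^2+\sum_j\frac{\langle w_j,Z_j\rangle^2+\omega_j^2}{p_j}+\nu^2.$$
For every vector $x$, we have $\mathbb E\langle x,Z\rangle^4\le3\kappa^2\|x\|^4$. Together with (4), $\|w\|\le\nu$ and the Cauchy–Schwarz inequality, this gives
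$$\mathbb E[\rho X]=\Sigma e,\qquad\mathbb E\rho^2\lesssim\nu^2,\qquad\mathbb E\|\rho X_j\|^2\lesssim d_j\nu^2.\tag{5}$$

**Communication.** Since $\|w_j\|\le\kappa$, exchanging the weights costs $O(K\log(2K))$ bits per epoch. The total is $O(TdK)=O(B/c_2)$.

Let $\ell_i$ be the number of bits spent on sample $i$. Let $m_i$ be the current $M$ plus the number of machines to which the server forwards this sample's residual. The latter number is zero for broadcast.

Every codeword length has bounded second moment, by $\|w_j\|\le\omega_j$ and (5). The selections are independent of the lengths of the $q_j$, and their number has second moment at most $2M^2$. Thus $\mathbb E[\ell_i^2\mid\text{past}]\lesssim m_i^2$. In every run,
$$m_i\le2K+1,\qquad\sum_im_i\le\frac{2B}{c_1}+3KT\le\Big(\frac2{c_1}+\frac3{c_2}\Big)B.$$

For large $c_1,c_2$, the cost of the weights plus $\sum_i\mathbb E[\ell_i\mid\text{past}]$ is at most $B/2$. The martingale $\sum_i(\ell_i-\mathbb E[\ell_i\mid\text{past}])$ has variance $O(KB)$. By Chebyshev's inequality, the budget is exceeded with probability $O(K/B)$. Replacing some output blocks by zero adds at most $\|\beta\|^2$ to the squared error. Stopping therefore adds $O(K/B)=O(d/B)$ to the risk. We now regard $c_1$ as fixed.

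**Error.** Let $e^+$ be the error after epoch $t$. The projection does not increase the distance to $\beta$, and $\|I-\Sigma/\kappa\|\le1-\kappa^{-2}$. By (5), for a constant $c_3$,
$$\mathbb E[\|e^+\|^2\mid\text{past}]\le(1-\kappa^{-2})\|e\|^2+c_3\nu^2\sum_{j\ge1}\frac{d_j}{N_j}.$$
The batch sizes, (3) and $D\le dK$ give
$$\nu^2\sum_{j\ge1}\frac{d_j}{N_j}\lesssim\frac1{a_t}\Big(\frac{d\nu^2}n+\frac{dW^2+D\nu^2}B\Big)\lesssim\frac{\Psi(C)}{a_t}+\frac{\|e\|^2}{a_t}\Big(\frac dn+\frac{dK}B\Big).$$
Since $1/a_t\le2T$, the last term is at most $4\|e\|^2/c_2$. For large $c_2$, the mean squared error $\varepsilon_t$ after epoch $t$ therefore satisfies
$$\varepsilon_t\le\theta^2\varepsilon_{t-1}+c_4\Psi(C)/a_t$$
for a constant $c_4$. Using $a_t\ge(1-\theta)\theta^{T-t}/2$, we obtain
$$\varepsilon_T\le\theta^{2T}\|\beta\|^2+\frac{2c_4}{(1-\theta)^2}\Psi(C).$$
Finally, $\theta^{2T}\lesssim e^{-cn/d}+e^{-cB/(dK)}$ and $e^{-cn/d}\lesssim d/n$. This proves the first claim. The second follows because $e^{-cx}\le1/(Kx)$ when $x$ exceeds a large multiple of $\log(2K)$. $\square$

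Gaussianity entered only through the fourth moments. Theorem 1 thus holds for the best linear predictor under any distribution with $\mathbb EZZ^\top\in\mathcal C$ and $\mathbb E\langle x,Z\rangle^4\lesssim\|x\|^4$.

## V. Lower Bounds

For a standard Gaussian vector $\xi\in\mathbb R^n$ and a finite-valued random variable $\Pi$, define
$$\Phi(\xi)=-\mathbb E\ln\det\operatorname{Cov}(\xi\mid\Pi).$$
The conditional covariances are positive definite, since the conditional laws have densities. The Gaussian distribution maximizes entropy for a given covariance, so
$$\Phi(\xi)\le2I(\xi;\Pi).\tag{6}$$

**Lemma 1.** *Let $\xi,\zeta$ be independent standard Gaussian vectors in $\mathbb R^n$. Suppose that $\xi$ is a function of a random variable $U$, and that $U$ and $\zeta$ are conditionally independent given $\Pi$. Then*
$$\mathbb E\big(\mathbb E[\langle\xi,\zeta\rangle\mid\Pi,U]\big)^2\le\Phi(\xi)+\Phi(\zeta).$$

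*Proof:* Put $S=\operatorname{Cov}(\xi\mid\Pi)$ and $S'=\operatorname{Cov}(\zeta\mid\Pi)$. The variable $\langle\xi,\zeta\rangle$ has second moment $n$, and its variance given $(\Pi,U)$ is $\xi^\top S'\xi$. The left side therefore equals
$$n-\mathbb E\,\xi^\top S'\xi\le n-\mathbb E\operatorname{tr}(SS').$$
Applying $x\ge1+\ln x$ to the eigenvalues of $S^{1/2}S'S^{1/2}$ gives $\operatorname{tr}(SS')\ge n+\ln\det S+\ln\det S'$. $\square$

Combined with (6), Lemma 1 recovers the infinitesimal form of the two-party inequality of [8]. Lower bounds on the second moment of an inner product over a product set were used in [17]. We keep the determinants because they behave well when $\zeta$ is a sum over many machines. Their role resembles that of the entropy power inequality in [18].

Fix $v\in\mathbb R^{1+d}$ such that each block is zero or a unit vector. Let $v_{-j}$ be $v$ with block $j$ set to zero. For a feature $l$ held by machine $j$, with coordinate vector $\mathbf e_l$, define
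$$A_l=\mathbf e_lv_{-j}^\top+v_{-j}\mathbf e_l^\top.$$
The diagonal blocks of $A_l$ vanish. Adding a multiple of $A_l$ to $C$ thus leaves the distribution of each machine's own data unchanged. We write $\mathbf e_0$ for the coordinate vector of the label.

**Lemma 2.** *Fix $C\in\mathcal C$ and a deterministic protocol with bounded outputs. Let*
$$\dot\mu_l=\frac{d}{dt}\mathbb E_{C+tA_l}\hat\beta_l\Big|_{t=0},\qquad R_l=\mathbb E_C(\hat\beta_l-\beta_l)^2.$$
*On either network,*
$$\sum_{l=1}^d|\dot\mu_l|\le\kappa\sqrt{3dB\,R(C)}.\tag{7}$$
*If $v=\mathbf e_0$, then also $\dot\mu_l^2\le\kappa^2nR_l$. If $v=\mathbf e_0$ and the network is a star, then*
$$\dot\mu_l^2\le4\kappa^2(B_j+1)R_l,\tag{8}$$
*where machine $j$ holds feature $l$, and $B_j$ is the expected number of bits on its link under $C$.*

*Proof:* We first reduce to independent inputs, using a vector form of the correlation shift of [8]. Write the $n\times(1+d)$ data matrix as $V+G/\sqrt\kappa$, with $V$ and $G$ independent. The rows of $V$ are i.i.d. $\mathcal N(0,C-I/\kappa)$, and those of $G$ are i.i.d. $\mathcal N(0,I+t\kappa A_l)$. The data then have covariance $C+tA_l$.

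Let $k=\|v_{-j}\|^2\le K$. If $k=0$, then $\dot\mu_l=0$. Otherwise, set
$$\xi_l=G\mathbf e_l,\qquad\zeta_j=Gv_{-j}/\sqrt k.$$
At $t=0$, these are independent standard Gaussian vectors. Since $\operatorname{tr}A_l=0$, the derivative of the log-density of $G$ at $t=0$ is $\kappa\sqrt k\langle\xi_l,\zeta_j\rangle$. It has mean zero, so
$$\dot\mu_l=\kappa\sqrt k\ \mathbb E\big[(\hat\beta_l-\beta_l)\langle\xi_l,\zeta_j\rangle\big].\tag{9}$$
From here on, $t=0$.

Condition on $V$. The column blocks $G_0,\dots,G_K$ are independent. The inputs that produce a given broadcast transcript $\Pi$ form a product set, since each bit constrains only its speaker's input. The blocks therefore remain independent given $\Pi$.

The output $\hat\beta_l$ is a function of $(V,G_j,\Pi)$. Applying the Cauchy–Schwarz inequality to (9), and Lemma 1 with $U=G_j$, gives
$$\dot\mu_l^2\le\kappa^2R_l\,k\ \mathbb E_V[\Phi(\xi_l)+\Phi(\zeta_j)],\tag{10}$$
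where $\Phi$ is computed conditionally on $V$.

For independent variables $U_i$, we have $\sum_iI(U_i;\Pi)\le H(\Pi)\le B\ln2$. In particular,
$$\sum_lI(\xi_l;\Pi\mid V)\le B\ln2.\tag{11}$$
Conditional independence of the blocks also gives, for fixed $V$,
$$\operatorname{Cov}(\zeta_j\mid\Pi)=\frac1k\sum_{i\ne j,\ v_i\ne0}\operatorname{Cov}(G_iv_i\mid\Pi).$$
This is an average of $k$ matrices. By concavity of $\ln\det$ and (6),
$$k\,\Phi(\zeta_j)\le\sum_{i\ne j,\ v_i\ne0}\Phi(G_iv_i)\le2B\ln2.\tag{12}$$
Hence $\dot\mu_l^2\le\kappa^2R_lJ_l$, where $J_l=2K\,I(\xi_l;\Pi\mid V)+2B\ln2$. By (11), $\sum_lJ_l\le2(K+d)B\ln2\le3dB$. The Cauchy–Schwarz inequality now proves (7).

If $v=\mathbf e_0$, then $k=1$, and (9) directly gives $\dot\mu_l^2\le\kappa^2nR_l$.

For the star, let $\Pi_j$ be the history of link $j$. A given history occurs exactly when machine $j$ gives the recorded replies and the rest of the network, fed these replies, produces that history. These are separate conditions on $G_j$ and on the other blocks. Thus (10) also holds with $\Pi_j$ in place of $\Pi$.

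Record each bit with its direction and append an end symbol. This is a prefix code for $\Pi_j$ over five letters, so $H(\Pi_j)\le(B_j+1)\ln5$. Since $\xi_l$ and $\zeta_j$ are independent, (6) bounds the expectation in (10) by $2H(\Pi_j)\le4(B_j+1)$. This proves (8). $\square$

We can now show that the rate $\Psi$ cannot be improved even by a protocol designed for a small neighborhood of one instance.

**Theorem 2.** *There is a constant $\tau_0>0$ with the following property. Let $2\kappa^{-1}I\preceq\bar C\preceq(\kappa/2)I$ and $0<\delta\le\tau_0$. Suppose that $n\ge d/\delta^2$ and $B\ge dK/\delta^2$. For every protocol on either network, some $C\in\mathcal C$ has the same diagonal blocks as $\bar C$ and satisfies*
$$\|C-\bar C\|\le\delta,\qquad R(C)\gtrsim\Psi(C).$$

*Proof:* Bars denote quantities associated with $\bar C$. Let $0<\tau\le\tau_0\le1/(4\kappa)$, and set
$$C(u)=\bar C+\sum_lu_lA_l.$$
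Draw the coordinates $u_l$ independently, with densities $h_l^{-1}\cos^2(\pi u_l/(2h_l))$ on $[-h_l,h_l]$. Each has mean zero, variance at most $h_l^2$ and Fisher information $\pi^2/h_l^2$. Our choices of $v$ and $h_l$ will ensure $\|C(u)-\bar C\|\le4\tau$, so that $C(u)\in\mathcal C$.

We bound $\mathcal R=\mathbb E_uR(C(u))$ from below. It suffices to do so for each value of the seed. We may also clip every output coordinate to $[-\kappa,\kappa]$. Then $\mu_l(u)=\mathbb E_{C(u)}\hat\beta_l$ is smooth, and $|\beta_l-\mu_l|\le\sqrt{R_l}$.

As in the proof of the van Trees inequality [19], integrate $\partial_l(\beta_l-\mu_l)$ by parts against the prior. The boundary terms vanish, and the Cauchy–Schwarz inequality gives
$$|\mathbb E_u\partial_l\beta_l|\le\mathbb E_u|\partial_l\mu_l|+\frac\pi{h_l}\sqrt{\mathbb E_uR_l}.\tag{13}$$
Lemma 2, applied at $C(u)$, bounds $\partial_l\mu_l$. We use two kinds of perturbation.

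**Case 1 (between the features and the label).** Take $v=\mathbf e_0$. Then
$$\|C(u)-\bar C\|=\|u\|,\qquad\beta(u)=\bar\beta+\bar\Sigma^{-1}u,\qquad\partial_l\beta_l\ge1/\kappa.$$
Choose $h_l=\tau/\sqrt d$. Summing (13) and using Lemma 2,
$$d/\kappa\le\sqrt{\mathcal R}\,\Big(\kappa\sqrt{3d\min\{n,B\}}+\pi d/\tau\Big).$$
Therefore
$$\mathcal R\gtrsim\min\Big\{\tau^2,\frac d{\min\{n,B\}}\Big\}.\tag{14}$$

On the star, we may instead choose $h_l^2=\tau^2/\sqrt{d_jD}\le1$ for the features of machine $j$. Apply (8) and (13) to each coordinate. Since $\sum_j\mathbb E_uB_j\le B$, the Cauchy–Schwarz inequality gives
$$\mathcal R\gtrsim\sum_{j=1}^K\frac{d_j}{\mathbb E_uB_j+\sqrt{d_jD}/\tau^2}\ge\frac D{B+D/\tau^2}\gtrsim\min\Big\{\tau^2,\frac DB\Big\}.\tag{15}$$
Under both priors, $\|u\|\le\tau$ and $\|\beta(u)-\bar\beta\|\le\kappa\tau$.

**Case 2 (between the features of different machines).** Suppose that $\bar\Gamma\ge\Gamma_*$, where $\Gamma_*>1+\kappa$ is a constant chosen below. Take $v_0=0$ and $v_j=\bar\beta_j/\|\bar\beta_j\|$, using any unit vector if $\bar\beta_j=0$. Choose $h_l=\tau/\sqrt{dK}$, so that $\|u\|\le\tau/\sqrt K$.

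Only $\Sigma$ changes. The change is $uv_X^\top+v_Xu^\top$ with its diagonal blocks removed, which has norm at most $4\sqrt K\|u\|\le4\tau$.

For $b\in\mathbb R^d$, define
$$s_j(b)=\sum_{i\ge1,\ i\ne j}\langle v_i,b_i\rangle,\qquad F(b)=v_Xb^\top-\operatorname{blockdiag}(v_jb_j^\top),$$
$$L(b)=\operatorname{blockdiag}\big(s_j(b)I_{d_j}\big)+F(b).$$
Then $(\Sigma(u)-\bar\Sigma)b=L(b)u$. By (1), $\Sigma(u)\beta(u)=\bar\Sigma\bar\beta$, and hence
$$\beta(u)-\bar\beta=-\Sigma(u)^{-1}L(\bar\beta)u,\qquad\frac{\partial\beta}{\partial u}=-\Sigma(u)^{-1}L(\beta(u)).\tag{16}$$

The nuclear norm of $F(b)$ is at most $2\sqrt K\|b\|$. Moreover,
$$\bar\Gamma-1-\kappa\le s_j(\bar\beta)\le\bar\Gamma-1\le\sqrt K\|\bar\beta\|.$$
Thus $L(\bar\beta)$ has operator norm at most $3\sqrt K\|\bar\beta\|$ and Frobenius norm $O(\sqrt d\,\bar\Gamma)$. The first identity in (16) now gives
$$\|\beta(u)-\bar\beta\|\le3\kappa\tau\|\bar\beta\|,\qquad\mathbb E_u\|\beta(u)-\bar\beta\|^2\lesssim\tau^2\bar\Gamma^2/K.\tag{17}$$

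The diagonal entries of $\Sigma(u)^{-1}$ lie in $[1/\kappa,\kappa]$, and each $s_j$ is $\sqrt K$-Lipschitz. The second identity in (16) therefore gives
$$-\sum_l\partial_l\beta_l\ge\frac d\kappa(\bar\Gamma-1-\kappa)-\kappa d\sqrt K\|\beta(u)-\bar\beta\|-2\kappa^2\sqrt K.$$
By (17), the middle term has expectation $O(\tau d\bar\Gamma)$ in absolute value. Also, $\sqrt K\le d$. For small $\tau_0$ and large $\Gamma_*$, the right side has expectation at least $d\bar\Gamma/(2\kappa)$. Summing (13) and using (7),
$$\frac{d\bar\Gamma}{2\kappa}\le\sqrt{\mathcal R}\,\Big(\kappa\sqrt{3dB}+\frac{\pi d\sqrt K}\tau\Big).$$
Therefore
$$\mathcal R\gtrsim\bar\Gamma^2\min\Big\{\frac{\tau^2}K,\frac dB\Big\}.\tag{18}$$

**Combining the cases.** Let $\psi$ be the largest of $d/n$, $d/B$, $D/B$ and, if $\bar\Gamma\ge\Gamma_*$, $d\bar\Gamma^2/B$. Then $\psi\asymp\Psi(\bar C)$.

If $\psi$ is one of the first three quantities, use (14) or (15) with $\tau^2=\psi\le\delta^2$. Otherwise, use (18) with $\tau^2=dK/(16B)\le\delta^2/16$. In each case,
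$$\|C(u)-\bar C\|\le\delta,\qquad\mathcal R\gtrsim\psi,\qquad\mathbb E_u\|\beta(u)-\bar\beta\|^2\lesssim\psi.$$
Since $\Gamma(C(u))\le\bar\Gamma+\sqrt K\|\beta(u)-\bar\beta\|$ and $B\ge dK$,
$$\Psi(C(u))\le2\Psi(\bar C)+2\|\beta(u)-\bar\beta\|^2.$$
It follows that $\mathbb E_uR(C(u))\gtrsim\mathbb E_u\Psi(C(u))$, so some $u$ satisfies the claim. $\square$

The same estimates give the minimax risk for every sample size and budget.

**Theorem 3.** *On either network, for every partition of the features, all $n,B\ge1$ and all $0<r\le1$,*
$$\inf_{\text{protocols}}\ \sup_{C\in\mathcal C:\ \|\beta\|\le r}R(C)\ \asymp\ \min\Big\{r^2,\ \frac dn+\frac{d(1+Kr^2)+D}B\Big\}.$$

*Proof:* The zero estimator has risk at most $r^2$. The other upper bound follows from Theorem 1, since $\Gamma^2\le2+2Kr^2$ and $e^{-cB/(dK)}\lesssim dK/B$.

For the lower bound, first take $\bar C=I$ and $\tau=\tau_0r$ in Case 1. Then $\|\beta(u)\|\le r$. Inequalities (14) and (15) give lower bounds of order $\min\{r^2,d/n\}$, $\min\{r^2,d/B\}$ and $\min\{r^2,D/B\}$.

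If $1+r\sqrt K/2<\Gamma_*$, then $Kr^2\lesssim1$ and these bounds suffice. Otherwise, choose $\bar\Sigma=I$, $\mathbb EY^2=1$ and $\|\bar\beta_j\|=r/(2\sqrt K)$ for all $j$. The eigenvalues of $\bar C$ lie in $[1/2,3/2]$, and $\bar\Gamma=1+r\sqrt K/2$. Apply Case 2 with $\tau=\tau_0$. By (17), $\|\beta(u)\|\le r$. Inequality (18) supplies the remaining bound, of order $\min\{r^2,dKr^2/B\}$. $\square$

For $d=K=1$, constant $r$ and unlimited samples, Theorem 3 reduces to the rate $1/B$ of [8].

## VI. Examples

We describe three consequences for the broadcast channel.

**Example 1 (matching the pooled data).** For large $n$, Theorems 1 and 2 show that error $O(d/n)$ throughout a small neighborhood costs $\Theta(n\Gamma^2)$ bits. If $s$ machines share a signal of constant norm equally, this is $\Theta(s)$ bits per sample, however many other machines are present. If each machine holds one feature and $s=d$, the cost is $\Theta(nd)$. In that case no protocol uses fewer bits, up to a constant factor, than there are entries in the data matrix.

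**Example 2 (unknown cross-covariances).** Suppose that the machines are promised $\Sigma=I$, and that $n\ge c_2d$ and $B\ge c_2dK$. Run a single epoch with $a_1=1$ and step size one. Here $W=2$ and $\mathbb Eg=-\beta$, so (5) gives error $O(d/n+d/B)$. Theorem 2 shows that a small uncertainty in the off-diagonal blocks multiplies the second term by $\Gamma^2$, which can be of order $K$.

**Example 3 (shared labels).** Case 2 has $v_0=0$. In the proof of (7), we may then include the entire label column in $V$, giving its rows covariance $C-\kappa^{-1}\operatorname{diag}(0,I_d)$ and setting $G_0=0$. The rest of the argument is unchanged. Hence (18) holds even if every machine receives all labels for free.

## VII. Conclusion

We have determined, up to constant factors, the optimal error of well-conditioned Gaussian regression with distributed features under a total bit budget. The result covers arbitrary partitions, unlimited interaction, and both broadcast and star networks. Locally, the cost depends on the instance through the sum of the norms of the coefficient blocks, and a single algorithm adapts to this quantity.

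Our constants depend on $\kappa$, which bounds both the conditioning of the features and the signal-to-noise ratio. The sharp dependence on these two quantities remains open.
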